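# On the Symmetric Gaussian Interference Channel with a Partially Hidden Conference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-user symmetric Gaussian interference channel with power $P$, cross gain $a$, and a finite-capacity link from encoder 1 to encoder 2 is studied. The scheme of Bagheri, Motahari, and Khandani, which comes within two bits of the sum-capacity, lets receiver 2 decode everything that crosses the link. To find what this costs, the equivocation rate of the conference at receiver 2 is limited to $R_e$. A closed formula is obtained for the resulting sum-capacity, with an error that vanishes as $a\to0$ and $aP\to\infty$. It holds for all link capacities and all $R_e$ if $a^2P$ tends to zero or infinity, and without that proviso if the link is sufficiently fast. For a fast link, the loss from the cognitive radio sum-capacity is $\log(1+2^{-R_e})+o(1)$, so a decodable conference costs one bit in the limit. With the constraint removed, the formula closes the two-bit gap in the same limits. For every $0<a<1$ and finite $P$, the least link capacity and the least $R_e$ that attain the cognitive radio sum-capacity are found exactly. For $a\ge1$ the constraint costs nothing.

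## I. Introduction

A link between two interfering transmitters can serve two purposes. The bits that cross it can be sent to both receivers, so that the unintended receiver decodes and removes them. They can also be cancelled over the air, so that the unintended receiver never learns them.

Bagheri, Motahari, and Khandani [1] used only the first method for the Symmetric Interference Channel with Unidirectional Cooperation (SICUC). They nevertheless attained its Generalized Degrees of Freedom (GDOF) and came within two bits of its sum-capacity. This raises a question about all codes for the channel: *how much of the conference must stay hidden from receiver 2, and what is lost if less is hidden?* By [1], the loss is at most two bits. Measuring it therefore requires bounds whose gap vanishes.

***Prior Works.*** Without cooperation, Etkin, Tse, and Wang [3] showed that a Han–Kobayashi scheme [2] is within one bit of capacity. In terms of $\alpha=\log\mathrm{INR}/\log\mathrm{SNR}$, their sum-rate bound is asymptotically tight for $0<\alpha<2/3$, $\alpha\ne1/2$. Sharper bounds for moderate interference are given in [4], and a recent enlargement of the noisy-interference regime in [5].

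With an unlimited one-way link, the model is the Cognitive Radio Channel (CgRC), whose capacity under weak interference is known [6], [7]. For finite links, Wang and Tse [8] found the capacity region within 6.5 bits for arbitrary gains. Partial cognition is treated under strong interference in [9], [10], and under weak and mixed interference in [11].

Two related models impose decoding at both receivers. In [12], the cognitive receiver decodes the entire primary message. In [13], common messages are shown not to increase the sum-capacity at low interference. The tradeoff considered here does not appear to have been studied.

***Contribution.*** Let $R_{\rm ub}^{(1)}$ and $R_{\rm ub}^{(2)}$ be the cognitive and genie-aided upper bounds of [1], and let $r=4^{R_{\rm ub}^{(2)}-R_{\rm ub}^{(1)}}$. Suppose that $a\to0$ and $aP\to\infty$, and that one of $a^2P$, $1/(a^2P)$, $r$ tends to infinity. Theorem 1 shows that the sum-capacity with hidden rate $R_e$ is

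$$
R_{\rm ub}^{(1)}-\tfrac12\log\Big[\Big(1+\frac1t\Big)\Big(1+\frac t{4^{R_e}}\Big)\Big]+o(1),\qquad t=\min\{r,2^{R_e}\}.
$$

For $2/3\le\alpha<1$, the link adds no GDOF. The formula shows that it adds $1-\log(1+2^{-R_e})+o(1)$ bits there, so only its hidden part has value. For $0<\alpha<2/3$, $\alpha\ne1/2$, the unconstrained sum-capacity obeys the rule for parallel resistors:

$$
4^{-C_{\rm sum}}\sim4^{-R_{\rm ub}^{(1)}}+4^{-R_{\rm ub}^{(2)}}.
$$

Theorem 2 determines, for all $0<a<1$ and finite $P$, exactly when the CgRC sum-capacity is attained. Theorem 3, a short Gaussian evaluation in the manner of [9], [10], shows that hiding has no value for $a\ge1$.

The scheme adds a zero-forced cooperative message, as in [8], to the messages of [1]. The main work is in the converse. It expresses every bound through the same two estimation errors, using an entropy inequality built on the transport method of Polyanskiy and Wu [14].

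Section II defines the problem. Sections III and IV treat weak and strong interference. Section V compares the results with the GDOF, and Section VI concludes.

***Notation.*** Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $\bar x=1-x$. Bold letters are vectors of length $n$. The indices satisfy $\{i,j\}=\{1,2\}$. The relation $f\sim g$ means $f/g\to1$.

## II. System Model

The channel is

$$
y_1=x_1+\sqrt a\,x_2+z_1,\qquad y_2=\sqrt a\,x_1+x_2+z_2,
$$

with independent standard Gaussian noises. The messages $m_1,m_2$ are independent and uniform. Encoder 1 sends encoder 2 a conference index $q=k(m_1)$ that takes at most $2^{nC_{12}}$ values. The codewords $\mathbf x_1=f_1(m_1)$ and $\mathbf x_2=f_2(m_2,q)$ have energy at most $nP$. Receiver $i$ decodes $m_i$.

A rate pair is *achievable with hidden rate $R_e$* if it is achieved by a sequence of codes with vanishing average error probability and

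$$
\limsup_{n\to\infty}\tfrac1nH(q|\mathbf y_2)\le R_e. \tag{1}
$$

Let $C_{\rm sum}(C_{12},R_e)$ be the supremum of $R_1+R_2$ over such pairs. We take $0\le R_e\le C_{12}$. At $R_e=C_{12}$, condition (1) is void and we recover the ordinary sum-capacity. By Fano's inequality, every code in which receiver 2 decodes $q$ satisfies (1) with $R_e=0$. This includes the codes of [1].

With $b=(1+\sqrt a)^2$, the upper bounds of [1] for $a\le1$ are

$$
R_{\rm ub}^{(1)}=C(bP)+C(P)-C(aP),\qquad
R_{\rm ub}^{(2)}=C_{12}+\log\Big(1+aP+\frac P{1+aP}\Big).
$$

Define

$$
\kappa=a^2P,\qquad c=4^{R_e},\qquad r=4^{R_{\rm ub}^{(2)}-R_{\rm ub}^{(1)}},\qquad t=\min\{r,\sqrt c\},
$$

$$
F=4^{C_{\rm sum}(C_{12},R_e)-R_{\rm ub}^{(1)}},\qquad F^*=\frac1{(1+1/t)(1+t/c)}.
$$

Asymptotic statements refer to sequences of parameters $(a,P,C_{12},R_e)$ with

$$
a\to0,\qquad aP\to\infty. \tag{2}
$$

The values of $C_{12}$ and $R_e$ may vary along the sequence. Under (2),

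$$
4^{R_{\rm ub}^{(1)}}\sim\frac Pa,\qquad
4^{R_{\rm ub}^{(2)}}\sim4^{C_{12}}\frac{(1+\kappa)^2}{a^2},\qquad
r\sim4^{C_{12}}\frac{(1+\kappa)^2}{aP}. \tag{3}
$$

## III. Weak Interference Regime ($a<1$)

### A. Achievable Sum-Rate

Assume (2) and fix $\delta\in(0,1)$. Choose $K_1,K_2\in[\delta,1/\delta]$ with $K_1\le K_2\le cK_1$. These may vary along the sequence.

User $i$ has a private codeword $u_i$ of power $K_i/a$ and a common codeword $w_i$ of power $P_w$. User 1 also has two cooperative messages, which together form $q$.

- The *hidden* message has rate $\tilde R=\frac12\log(K_2/K_1)\le R_e$ and a codeword $\tilde v$ of power $\tilde P$.
- The *open* message has rate $R_v$ and is given no power. For each of its values, independent codebooks are drawn for $w_1,w_2,\tilde v$.

All codebooks are Gaussian. The inputs are

$$
x_1=w_1+\tilde v+u_1,\qquad x_2=w_2-\sqrt a\,\tilde v+u_2,
$$

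with $\tilde P=\sqrt{P(aP+1/a)}$ and $P_w=P-\tilde P-K_2/a$. Both power constraints are met. By (2),

$$
P_w\sim P,\qquad \tilde P/(aP+1/a)\to\infty. \tag{4}
$$

The outputs are

$$
\begin{aligned}
y_1&=w_1+(1-a)\tilde v+\sqrt a\,w_2+[u_1+\sqrt a\,u_2+z_1],\\
y_2&=w_2+\sqrt a\,w_1+[u_2+\sqrt a\,u_1+z_2].
\end{aligned}
$$

The bracket at receiver $i$ has variance $N_i=1+K_j+K_i/a$. Treating it as noise, each receiver jointly decodes the open message and the codewords outside its bracket. The following constraints suffice:

$$
\begin{gathered}
R_v+\tilde R\le C_{12},\qquad R_{w_1}\le C(aP_w/N_2),\qquad R_{w_2}\le C(aP_w/N_1),\\
R_v+R_{w_1}+R_{w_2}+\tilde R\le C(P_w/N_1),\qquad R_v+R_{w_1}+R_{w_2}\le C(P_w/N_2),\\
\tilde R+R_{w_2}\le C\big((1-a)^2\tilde P/N_1\big).
\end{gathered}
$$

The first line covers the link and the errors in which only the interfering common codeword is wrong. The second covers all errors in which the open message or the receiver's own common codeword is wrong. The third covers the remaining errors at receiver 1. Since $\tilde R$ is bounded, (4) makes the third line eventually redundant.

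Receiver $i$ then decodes $u_i$ at rate $\frac12\log\frac{N_i}{1+K_j}$. Receiver 2 knows all of $q$ except the hidden message, so (1) holds. Adding the rates gives an achievable sum-rate $R$ with

$$
\begin{aligned}
4^R(1+K_1)(1+K_2)=\min\Big\{&4^{C_{12}}(N_1+aP_w)(N_2+aP_w),\\
&(N_1+P_w)N_2,\ \ \tfrac{K_2}{K_1}(N_2+P_w)N_1\Big\}.
\end{aligned}
$$

Using $N_i\ge K_i/a$, (3), and (4), we obtain

$$
F\ge(1-o(1))\frac{\min\{K_2,\ r\psi\}}{(1+K_1)(1+K_2)},\qquad
\psi=\frac{(K_1+\kappa)(K_2+\kappa)}{(1+\kappa)^2}. \tag{5}
$$

### B. Power Allocation

Let $[x]$ be the point of $[\delta,1/\delta]$ nearest to $x$. Since $1\le[t]/[t/c]\le c$, both of the following choices are admissible.

1. *If $\kappa\to\infty$ or $r\to\infty$*, take $K_1=[t/c]$ and $K_2=[t]$. In the first case $\psi\to1$. In the second, $r\psi\ge r\delta^2\to\infty$.
2. *If $\kappa\to0$*, take $K_1=1/[t]$ and $K_2=1/[t/c]$. Here $\psi\sim K_1K_2$, and we divide the numerator and denominator in (5) by $K_1K_2$.

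Since $t\le r$ and $t/c\le1$, each case gives

$$
F\ge(1-o(1))\frac{\min\{[t],t\}}{(1+[t])(1+[t/c])}\ge(1-o(1))\frac{F^*}{(1+\delta)^2}. \tag{6}
$$

The hidden rate matters because it permits unequal private powers, up to the ratio $4^{R_e}$.

### C. Upper Bounds

Consider any sequence of codes satisfying (1). Given $q$, the two inputs are independent. As in [1], [3], let $\mathbf s_i=\sqrt a\,\mathbf x_i+\mathbf z_j$, so that $\mathbf y_i=\mathbf x_i+\mathbf s_j$. Define

$$
\begin{aligned}
\rho_i&=\tfrac1nI(\mathbf x_i;\mathbf y_i|q),&
g_i&=\tfrac1nI(\mathbf x_i;\mathbf s_i|q),\\
\lambda_i&=\tfrac1n\big[h(\mathbf y_i)-h(\mathbf z_i)\big],&
\mu_i&=\tfrac an\,\mathbb E\big\|\mathbf x_i-\mathbb E[\mathbf x_i|\mathbf s_i,q]\big\|^2.
\end{aligned}
$$

By Fano's inequality, $nR_1\le I(q,\mathbf x_1;\mathbf y_1)+o(n)$ and $nR_2\le n\rho_2+o(n)$. Thus $R=R_1+R_2$ satisfies

$$
nR\le I(q;\mathbf y_1)+n\rho_1+n\rho_2+o(n).
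$$

We also have

$$
I(q;\mathbf y_i)+n\rho_i=h(\mathbf y_i)-h(\mathbf s_j|q)=n(\lambda_i-g_j),
$$

$$
I(q;\mathbf y_1)\le H(q)\le\min\{nC_{12},\ I(q;\mathbf y_2)+nR_e+o(n)\}.
$$

For a fixed channel, all the normalized parameters are bounded. Passing to subsequences, we may therefore drop the $o(n)$ terms and take $R=C_{\rm sum}(C_{12},R_e)$. For every $a>0$, this yields

$$
R\le\lambda_1+\rho_2-g_2,\qquad
R\le\lambda_2+\rho_1-g_1+R_e,\qquad
R\le C_{12}+\rho_1+\rho_2. \tag{7}
$$

We now bound all three expressions in terms of $\mu_1,\mu_2$.

Given $q$, the score of $\mathbf s_i$ is $-\mathbb E[\mathbf z_j|\mathbf s_i,q]$. The mean squared error in estimating $\mathbf z_j$ from $(\mathbf s_i,q)$ is $n\mu_i$. Hence the Fisher information of $\mathbf s_i$, averaged over $q$, equals $n\bar\mu_i$. In particular, $0\le\mu_i\le1$.

Let $\mathbf G_\tau\sim\mathcal N(0,\tau I)$ be independent of everything else. Costa's inequality [15] states that $4^{h(\mathbf S+\mathbf G_\tau)/n}$ is concave in $\tau$. Take its tangent at $\tau=0$ using de Bruijn's identity, and average over $q$ using Jensen's inequality. This gives

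$$
h(\mathbf s_i+\mathbf G_\tau|q)-h(\mathbf s_i|q)\le nC(\tau\bar\mu_i)\qquad\text{for all }\tau\ge0. \tag{8}
$$

The next lemma shows that, for large $\tau$, nearly the same bound holds when $\mathbf G_\tau$ is replaced by an arbitrary codeword.

**Lemma 1.** *For every $\varepsilon>0$ there is a finite $A_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\mathbf X,\mathbf S\in\mathbb R^n$ have finite second moments and be independent given $T$, with $h(\mathbf S|T)$ finite. Suppose that $\mathbb E\|\mathbf X\|^2=n\sigma^2$ and that*

$$
h(\mathbf S+\mathbf G_\tau|T)-h(\mathbf S|T)\le nC(\tau J)\qquad\text{for all }\tau>0.
$$

*Then*

$$
\tfrac1nI(\mathbf X;\mathbf X+\mathbf S|T)\le\tfrac12\log(A_\varepsilon+\sigma^2J)+\varepsilon.
$$

*Proof:* See the Appendix.

**Lemma 2.** *For all $\varepsilon>0$ and $0<\gamma\le1$,*

$$
4^R\le4^\varepsilon(1+bP)\big(A_\varepsilon+\mu_2\bar\mu_1/a\big), \tag{9}
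$$

$$
4^R\le c\,4^\varepsilon(1+bP)\big(A_\varepsilon+\mu_1\bar\mu_2/a\big), \tag{10}
$$

$$
4^R\le4^{C_{12}}\prod_{i=1}^2\Big(1+aP+\frac{\mu_i}a\Big), \tag{11}
$$

$$
4^R\le4^{C_{12}}\prod_{i=1}^2\Big(1+aP+\frac1{a\gamma}\Big)(\bar\mu_i+\gamma\mu_i). \tag{12}
$$

*Proof:* The chain rule gives $n(\rho_i-g_i)\le I(\mathbf x_i;\mathbf y_i|\mathbf s_i,q)$. Apply Lemma 1 with

$$
T=(\mathbf s_i,q),\qquad\mathbf X=\mathbf x_i-\mathbb E[\mathbf x_i|T],\qquad\mathbf S=\mathbf s_j.
$$

Given $q$, the vector $\mathbf s_j$ is independent of $(\mathbf x_i,\mathbf s_i)$. By (8), the hypotheses therefore hold with $\sigma^2=\mu_i/a$ and $J=\bar\mu_j$. Since $\lambda_i\le C(bP)$, the first two bounds in (7) give (9) and (10).

Next, $\mathbf y_i-\mathbb E[\mathbf x_i|T]=\mathbf X+\mathbf s_j$ has second moment at most $n(1+aP+\mu_i/a)$. Since $I(\mathbf x_i;\mathbf y_i|T)=h(\mathbf y_i|T)-h(\mathbf s_j|q)$, we get

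$$
\rho_i\le g_i-g_j+\tfrac12\log(1+aP+\mu_i/a).
$$

Summing over $i$ and using the third bound in (7) gives (11).

For (12), use the noisier genie $\mathbf s_i'=\mathbf s_i+\mathbf G_\tau$ with $\tau=1/\gamma-1$. Then

$$
n\rho_i\le I(\mathbf x_i;\mathbf s_i'|q)+h(\mathbf y_i|\mathbf s_i',q)-h(\mathbf s_j|q).
$$

By (8),

$$
\tfrac1nI(\mathbf x_i;\mathbf s_i'|q)\le g_i+C(\tau\bar\mu_i)-C(\tau)=g_i+\tfrac12\log(\bar\mu_i+\gamma\mu_i).
$$

The vector $\mathbf y_i-\mathbf s_i'/\sqrt a=\mathbf s_j-(\mathbf z_j+\mathbf G_\tau)/\sqrt a$ has second moment at most $n(1+aP+1/(a\gamma))$. Summing over $i$ again cancels $g_1,g_2$ and gives (12). ∎

### D. Gap Analysis

**Theorem 1.** *Along any sequence of parameters with $a\to0$, $aP\to\infty$, and $\max\{\kappa,1/\kappa,r\}\to\infty$,*

$$
C_{\rm sum}(C_{12},R_e)=R_{\rm ub}^{(1)}-C\Big(\frac1t\Big)-C\Big(\frac t{4^{R_e}}\Big)+o(1),\qquad t=\min\{r,2^{R_e}\}. \tag{13}
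$$

*Proof:* The claim is that $F\sim F^*$. Passing to subsequences, we may assume that $\kappa\to0$, $\kappa\to\infty$, or $r\to\infty$. Since $\delta$ is arbitrary, (6) gives $\liminf F/F^*\ge1$.

For the converse, let $\varepsilon\to0$ so slowly that $aA_\varepsilon\to0$. By (3), (9), and (10),

$$
F\le\mu_2\bar\mu_1+o(1),\qquad F/c\le\mu_1\bar\mu_2+o(1).
$$

A third inequality depends on the case.

1. CASE I, $\kappa\to0$: (11) gives $F/r\le\mu_1\mu_2+o(1)$.
2. CASE II, $\kappa\to\infty$: (12) with $\gamma=\kappa^{-1/2}$ gives $F/r\le\bar\mu_1\bar\mu_2+o(1)$.
3. CASE III, $r\to\infty$: since $F\le1+o(1)$, we have $F/r=o(1)$, so the inequality of Case I holds.

Let $\eta>0$ bound all three error terms, with $\eta\to0$. Set $\nu_i=\mu_i+\sqrt\eta$ and $\nu_i'=\bar\mu_i+\sqrt\eta$. Then

$$
\pi_1=\nu_2\nu_1'\ge F,\qquad\pi_2=\nu_1\nu_2'\ge F/c.
$$

Name the products $\nu_1\nu_2$ and $\nu_1'\nu_2'$ as $\pi_3,\pi_4$, in an order for which $\pi_3\ge F/r$. These four numbers satisfy

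$$
\pi_1\pi_2=\pi_3\pi_4,\qquad\pi_1+\pi_2+\pi_3+\pi_4=(1+2\sqrt\eta)^2.
$$

Put $t'=F/\pi_3\in(0,r]$. Then $\pi_4\ge Ft'/c$, and so

$$
(1+2\sqrt\eta)^2\ge F\Big(1+\frac1c+\frac1{t'}+\frac{t'}c\Big).
$$

On $(0,r]$, the bracket is smallest at $t'=\min\{r,\sqrt c\}$, where it equals $1/F^*$. Hence $\limsup F/F^*\le1$. ∎

*Remark.* The last hypothesis cannot be dropped. For $\kappa=1$ and $C_{12}=0$, formula (13) would give $a^24^R\to4$. However, the geometric mean of (11) and (12) with $\gamma=1/2$ gives

$$
\limsup a^24^R\le\max_{0\le\mu\le1}3(1+\mu)(1-\mu/2)=27/8.
$$

### E. Attaining the Cognitive Sum-Capacity

Now fix $0<a<1$ and $P>0$. Let

$$
\Theta(p_1,p_2)=1+(1+a)P+2\sqrt{a(P-p_1)(P-p_2)},\qquad D(p)=C(p)-C(ap).
$$

The sum-capacity of the CgRC is [6], [7]

$$
C_{\rm cog}=\max_{0\le p\le P}\big\{\tfrac12\log\Theta(0,p)+D(p)\big\}.
$$

The objective is strictly concave and has slope $-\infty$ at $p=P$. It therefore has a unique maximizer $p^*<P$. Write $\Theta^*=\Theta(0,p^*)$.

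**Theorem 2.** *For $0<a<1$ and $P>0$, the equality $C_{\rm sum}(C_{12},R_e)=C_{\rm cog}$ holds if and only if*

$$
C_{12}\ge\tfrac12\log\frac{\Theta^*}{1+ap^*}\qquad\text{and}\qquad R_e\ge\tfrac12\log\frac{1+p^*}{1+ap^*}. \tag{14}
$$

*Proof:* For necessity, let $p_i=\frac1n\mathbb E\|\mathbf x_i-\mathbb E[\mathbf x_i|q]\|^2$. Conditional independence and the Cauchy–Schwarz inequality give

$$
\lambda_i\le\tfrac12\log\Theta(p_1,p_2),\qquad
\rho_i+g_j=\tfrac1n\big[h(\mathbf y_i|q)-h(\mathbf z_i)\big]\le C(p_i+ap_j). \tag{15}
$$

Revealing $\mathbf x_j$ shows that $n\rho_i\le I(\mathbf x_i;\mathbf x_i+\mathbf z_i|q)$. The observation $\mathbf x_i+\mathbf z_i$ is equivalent to the pair $(\mathbf s_i,\sqrt{1-a}\,\mathbf x_i+\mathbf z')$, with $\mathbf z'$ a fresh standard Gaussian vector. Linear estimation gives $\mu_i/a\le p_i/(1+ap_i)$. Hence

$$
\rho_i-g_i\le C\big((1-a)\mu_i/a\big)\le D(p_i).
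$$

The bounds (7) become

$$
\begin{aligned}
R&\le\tfrac12\log\Theta(p_1,p_2)+D(p_2),\\
R&\le\tfrac12\log\Theta(p_1,p_2)+D(p_1)+R_e,\\
R&\le C_{12}+C(p_1+ap_2)+D(p_2).
\end{aligned}
$$

If $R=C_{\rm cog}$, the first bound forces $p_2=p^*$. Because $p^*<P$, it also forces $p_1=0$. The other two bounds then give (14).

For sufficiency, use the scheme of [6], [7] with $q=m_1$. Encoder 2 sends $x_2=\sqrt{1-p^*/P}\,x_1+u$, where $u$ has power $p^*$ and is dirty-paper coded [16] with Costa's auxiliary variable $U$. The rates approach

$$
R_1=\tfrac12\log\Theta^*-C(ap^*),\qquad R_2=I(U;y_2)-I(U;x_1)=C(p^*).
$$

It remains to verify (1), which we do by list decoding as in [17]. After decoding the codeword $\mathbf U$, receiver 2 lists all codewords of user 1 that are jointly typical with $(\mathbf U,\mathbf y_2)$. The unsent codewords are independent of this pair, and

$$
I(x_1;U,y_2)=I(U,x_1;y_2)-\big[I(U;y_2)-I(U;x_1)\big]=\tfrac12\log\Theta^*-C(p^*).
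$$

With probability tending to one, the list contains $m_1$ and has exponent at most $R_1-I(x_1;U,y_2)+o(1)\le D(p^*)+o(1)$. Fano's inequality for lists gives (1). ∎

The derivative of the objective at $p=0$ shows that $p^*=0$ exactly when $(1-a)(1+bP)\le\sqrt a$. For all other $0<a<1$, a decodable conference falls short of $C_{\rm cog}$ at every link capacity.

## IV. Strong Interference Regime ($a\ge1$)

### A. Achievable Sum-Rate

Let $x_i=\sqrt{P-p}\,v+w_i$. The unit-power codeword $v$ carries $q$, and the common codewords $w_i$, of power $p$, are superposed on it. Both receivers decode all three, as in the compound multiple access channel of [9]. Thus (1) holds with $R_e=0$. The constraints are

$$
\begin{gathered}
R_v\le C_{12},\qquad R_{w_i}\le C(p),\qquad R_{w_1}+R_{w_2}\le C((1+a)p),\\
R_v+R_{w_1}+R_{w_2}\le\tfrac12\log\Theta(p,p).
\end{gathered}
$$

### B. Sum-Capacity

**Theorem 3.** *For $a\ge1$ and all $P$, $C_{12}$, $R_e$,*

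$$
C_{\rm sum}(C_{12},R_e)=\max_{0\le p\le P}\min\Big\{\tfrac12\log\Theta(p,p),\ C_{12}+2C(p),\ C_{12}+C((1+a)p)\Big\}.
$$

*Proof:* The scheme above achieves this value. For the converse, $a\ge1$ implies

$$
\rho_i\le\tfrac1nI(\mathbf x_i;\mathbf x_i+\mathbf z_i|q)\le\min\{g_i,C(p_i)\}.
$$

The bounds (7) and (15) hold for every $a$. They show that $R$ is at most each of

$$
\tfrac12\log\Theta(p_1,p_2),\qquad C_{12}+C(p_1)+C(p_2),\qquad C_{12}+\min_iC(p_i+ap_j).
$$

These functions are concave and symmetric in $(p_1,p_2)$. None of them decreases when $p_1$ and $p_2$ are replaced by their average. ∎

## V. Beyond the GDOF

Fix $\alpha\in(0,1)$, set $a=P^{\alpha-1}$, and let $P\to\infty$.

**A fast link.** If $C_{12}-C(aP)\to\infty$, then $r\to\infty$ by (3). Theorem 1 then applies for every such $\alpha$, including $1/2$, and gives

$$
C_{\rm sum}(C_{12},R_e)=R_{\rm ub}^{(1)}-\log(1+2^{-R_e})+o(1). \tag{16}
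$$

Indeed, the losses in (13) and (16) coincide when $r\ge2^{R_e}$. Otherwise both are at most $2C(1/r)$. Letting $R_e\to\infty$ also shows that $C_{\rm cog}=R_{\rm ub}^{(1)}-o(1)$.

The full-cooperation allocation of [1] achieves $R_{\rm ub}^{(1)}-1+o(1)$ when $C_{12}\ge C(aP)$. By (16) and monotonicity in $C_{12}$, it is asymptotically optimal there among all codes with a decodable conference. A footnote in [1] suggests binning as an improvement. Binning cannot recover the missing bit while the conference stays decodable, and zero-forcing recovers it once hiding is allowed.

**The range $2/3\le\alpha<1$.** Here $r\sim4^{C_{12}}a^3P$ and $4^{C_{12}}a^3P\ge2^{R_e}$. Hence $t\sim2^{R_e}$, and (16) holds for every $C_{12}$. Therefore

$$
C_{\rm sum}(C_{12},R_e)-C_{\rm sum}(0,0)=1-\log(1+2^{-R_e})+o(1).
$$

The limiting gain starts with slope $1/2$ in $R_e$ and saturates at one bit.

**The range $0<\alpha<2/3$, $\alpha\ne1/2$.** Take $R_e=C_{12}$. Then $t/c\le r/c\to0$ by (3). If $t\ne r$, then also $1/r<1/t<r/c$. The loss in (13) is therefore $C(1/r)+o(1)$, which is the parallel-resistor rule of Section I. Where the two bounds of [1] are equal, both are loose by half a bit in the limit.

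The table lists $R_{\rm ub}^{(1)}-C_{\rm sum}$, up to $o(1)$, at the two extremes of $R_e$.

| Range | Unconstrained ($R_e=C_{12}$) | Decodable ($R_e=0$) |
|---|---|---|
| $\alpha<2/3$, $\alpha\ne1/2$, $r\le1$ | $C(1/r)$ | $C(1/r)+C(r)$ |
| $\alpha<2/3$, $\alpha\ne1/2$, $r\ge1$ | $C(1/r)$ | $1$ |
| $2/3\le\alpha<1$ | $\log(1+2^{-C_{12}})$ | $1$ |

## VI. Conclusion

Making the conference decodable at receiver 2 is free under strong interference. With a fast link, it costs one bit in the limit $a\to0$, $aP\to\infty$. Theorem 1 gives the tradeoff among link capacity, hidden rate, and sum-rate in that limit, except when $a^2P$ is of order one and $r$ is bounded. That case is not settled here. The constant $A_\varepsilon$ obtained below is very large, so Theorem 1 identifies the limit but does not provide a useful error bound at moderate SNR.

## Appendix: Proof of Lemma 1

Information is measured in nats here, and $W_2$ denotes the quadratic Wasserstein distance. We may assume $\sigma>0$. The proof has three steps:

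1. Replacing $\mathbf X$ by a Gaussian vector costs a transport distance. This step follows the idea of [14].
2. Noisy observations of $\mathbf X$ are revealed at successively finer scales, by the Schalkwijk–Kailath recursion [18]. This can be viewed as a discrete form of stochastic localization [19].
3. Either the residual is nearly Gaussian at some scale, or the observations carry little enough information to pay for the transport.

**Step 1.** Let $\mathbf X$ and $\mathbf S$ be independent, with finite second moments. We claim that

$$
h(\mathbf X+\mathbf S)\le h(\mathbf G_\tau+\mathbf S)+\frac{\mathbb E\|\mathbf X\|^2-n\tau}{2\tau}+\sqrt{\frac n\tau}\,W_2(\mathbf X,\mathbf G_\tau). \tag{17}
$$

Couple $\mathbf X$ and $\mathbf G=\mathbf G_\tau$ optimally, independently of $\mathbf S$. Let $e^{-\varphi}$ be the density of $\mathbf G+\mathbf S$. The function $\varphi(\mathbf y)-\|\mathbf y\|^2/(2\tau)$ is the negative logarithm of a Laplace transform, so it is concave. Hence

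$$
\varphi(\mathbf X+\mathbf S)\le\varphi(\mathbf G+\mathbf S)+\langle\nabla\varphi(\mathbf G+\mathbf S),\mathbf X-\mathbf G\rangle+\frac{\|\mathbf X-\mathbf G\|^2}{2\tau}.
$$

Moreover, $\tau\nabla\varphi(\mathbf G+\mathbf S)=\mathbb E[\mathbf G|\mathbf G+\mathbf S]=\mathbf G-\mathbf e$, where $\mathbb E\|\mathbf e\|^2\le n\tau$. The last two terms above therefore sum to

$$
\frac{\|\mathbf X\|^2-\|\mathbf G\|^2}{2\tau}-\frac{\langle\mathbf e,\mathbf X-\mathbf G\rangle}\tau.
$$

Now (17) follows from $h(\mathbf X+\mathbf S)\le\mathbb E\varphi(\mathbf X+\mathbf S)$ and the Cauchy–Schwarz inequality.

**Step 2.** Fix an integer $L\ge2$. Put $\theta=L^{-2}$ and $\tau_k=\sigma^2\theta^k$. Let $\mathbf N_k\sim\mathcal N(0,\tau_kI)$ be independent of each other and of $(\mathbf X,\mathbf S,T)$. Starting from $\mathbf X_0=\mathbf X$, define

$$
\mathbf V_k=\sqrt{1-\theta}\,\mathbf X_k+\sqrt\theta\,\mathbf N_k,\qquad
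\mathbf X_{k+1}=\mathbf X_k-\sqrt{1-\theta}\,\mathbf V_k,
$$

and let $T_k=(T,\mathbf V_0,\dots,\mathbf V_{k-1})$.

By induction, $\mathbb E\|\mathbf X_k\|^2=\mathbb E\|\mathbf V_k\|^2=n\tau_k$. The difference $\mathbf X-\mathbf X_k$ is a function of $T_k$. Given $T_k$, the vector $\mathbf S$ is independent of $\mathbf X_k$ and has the same law as it has given $T$.

Define $d_k\ge0$ by

$$
nd_k=\mathbb E\,D_{\rm KL}\big(P_{\mathbf V_k|T_k}\,\big\|\,\mathcal N(0,\tau_kI)\big)=\tfrac n2\ln(2\pi e\tau_k)-h(\mathbf V_k|T_k).
$$

Then $I(\mathbf X;\mathbf V_k|T_k)=n(\ln L-d_k)$. The chain rule gives

$$
I(\mathbf X;\mathbf X+\mathbf S|T)\le n\Big(k\ln L-\sum_{l<k}d_l\Big)+h(\mathbf X_k+\mathbf S|T_k)-h(\mathbf S|T).
$$

Define $\omega_k\ge0$ by

$$
n\tau_k\,\omega_k^2=\mathbb E\,W_2^2\big(P_{\mathbf X_k|T_k},\mathcal N(0,\tau_kI)\big).
$$

Apply (17) conditionally on $T_k$, with $\tau=\tau_k$, and average. The second-moment term averages to zero, and the transport term averages to at most $n\omega_k$. The hypothesis on $\mathbf S$ then gives, for every $k$,

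$$
\tfrac1nI(\mathbf X;\mathbf X+\mathbf S|T)\le\tfrac12\ln\big(L^{2k}+\sigma^2J\big)+\omega_k-\sum_{l<k}d_l. \tag{18}
$$

**Step 3.** The independent coupling shows that $\omega_k\le\sqrt2$. For a second bound, note that

$$
\mathbb E\|\mathbf X_k-\mathbf V_k\|^2=2n\tau_k\big(1-\sqrt{1-\theta}\big)\le2\theta n\tau_k.
$$

Talagrand's inequality [20] states that $W_2^2(\nu,\mathcal N(0,\tau I))\le2\tau D_{\rm KL}(\nu\|\mathcal N(0,\tau I))$ for every law $\nu$. Applying it to $P_{\mathbf V_k|T_k}$ and using the triangle inequality gives

$$
\omega_k\le\sqrt{2\theta}+\sqrt{2d_k}.
$$

Let $M=2L^2$. If $d_k\le\theta$ for some $k<M$, use (18) at that $k$, where $\omega_k\le2\sqrt2/L$. Otherwise $\sum_{l<M}d_l>2>\omega_M$, and we use (18) at $k=M$. In both cases,

$$
\tfrac1nI(\mathbf X;\mathbf X+\mathbf S|T)\le\tfrac12\ln\big(L^{4L^2}+\sigma^2J\big)+\frac{2\sqrt2}L.
$$

The last term is less than $5/L$ bits. Taking $L\ge5/\varepsilon$ and $A_\varepsilon=L^{4L^2}$ proves the lemma. ∎
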